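# Opponent Modeling with Discontinuous Payoffs in Continuous Colonel Blotto

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [2026] proved that, for a continuous payoff, the largest payoff gap between two opponent laws with the same marginals is twice the uniform distance from the payoff to the additive functions. Blotto payoffs that count wins are discontinuous, and for them that work gives only the upper bound. We remove the continuity assumption on the exact-budget simplex. For per-battlefield marginals, the identity holds for all bounded semialgebraic payoffs and their uniform limits, including majority rules with ties. For every family of block marginals and every bounded Borel payoff, it holds with the uniform norm replaced by the essential supremum under a worst-case law, and the uniform version holds up to a constant factor. Hence a block state is payoff-exact if and only if every slice is itself a sum of bounded block functions, with no closure taken. Two counterexamples delimit these results. The uniform identity fails for a Borel payoff on three battlefields, and the exactness criterion fails on a different triangle.

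## 1 Introduction

A Blotto player who records only the opponent's marginal law on each battlefield may be unable to value an allocation. Zhang et al. [2026] quantified this loss by their *ambiguity identity*: the worst payoff gap between indistinguishable laws equals twice the error of the best additive approximation. They assume continuous payoffs and list this assumption first among their limitations. Yet a battlefield is normally won by outbidding the opponent, so the payoff jumps at a tie. Does the identity survive such jumps? The difficulty is that Hahn–Banach separation now yields finitely additive measures, which are not opponent strategies. We show that on the Blotto simplex they can be replaced by actual strategies whenever the payoff is semialgebraic. We also give the form the identity takes for arbitrary bounded Borel payoffs.

**Example 1 (Majority on three battlefields).** Give the opponent budget 3, fix $\mathbf x=(\frac12,\frac32,\frac52)$, and pay 1 if $x_k>y_k$ on at least two battlefields. Zhang et al. exhibit two laws with equal marginals whose values differ by $1/3$, so any value computed from marginals has worst-case error at least $1/6$. Their identity does not apply to this payoff. The true ambiguity is $1/2$, and the optimal worst-case error is $1/4$ (Proposition 1).

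**Contributions.** Table 1 lists the hypotheses of each result. **Representation** (Section 3): the ambiguity identity and the exactness criterion for discontinuous Blotto payoffs (Theorem 1), derived from two identities for general observables (Theorems 2–3). **Geometry** (Section 4): a bounded linear decomposition of block-additive functions on the simplex (Theorem 4), which turns nearly equal marginals into equal ones. **Limits** (Section 5): counterexamples for general Borel payoffs and for other action spaces (Theorem 5, Proposition 2).

Table 1: Results and their hypotheses.

| Result | Statement | Payoffs | Structure used |
|---|---|---|---|
| Thm. 1(a) | Uniform-norm identity | Tame (Definition 1) | Simplex, single battlefields |
| Thm. 1(b) | Essential-supremum identity | Bounded Borel | Simplex, any blocks |
| Thm. 1(c) | Two-sided uniform bound; exact iff additive | Bounded Borel | Simplex, any blocks |
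| Thm. 2 | Essential-supremum identity for stable ambiguity | Bounded Borel | None |
| Thm. 3 | Uniform-norm identity for stable ambiguity | Tame | Real semialgebraic observables |
| Thm. 4 | Linear decomposition | Bounded Borel | Simplex, any blocks |
| Thm. 5 | Uniform-norm identity can fail | Bounded Borel | Simplex, $K\ge3$ |

**Related work.** The closest result is Theorem 1 of Zhang et al. [2026], which we use in one step. It belongs to the duality theory of uniform approximation of continuous functions by sums [Marshall and O'Farrell, 1983, Khavinson, 1997, Ismailov, 2009]. Kellerer [1984] proves transport duality for Borel costs. His potentials give one-sided bounds for one fixed tuple of marginals, whereas the ambiguity identity needs a two-sided approximation that serves all tuples. Gladkov et al. [2020] construct signed measures with prescribed block marginals on product spaces. Here the measure must also respect the budget.

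Boman [1984] studies when sums of functions constant along given directions are closed in $L^p$, and shows that the answer depends on the domain. For single battlefields, closedness in the uniform norm is closely related to the local stability of Cauchy's equation [Skof, 1983]. Theorem 4 treats all block families. Removing summands by difference operators is a standard device for ridge functions [Pinkus, 2015]; Aliev and Ismailov [2020] study the replacement of arbitrary ridge summands by smooth ones.

Theorem 2 is a routine duality argument, and Lemma 4 is the familiar cycle criterion for additivity [see Pinkus, 2015]. Lemma 2 is a form of Følner averaging. The contrast between measure and category in Theorem 5 is in the spirit of Blackwell [1980]. To our knowledge, Theorems 1, 3, 4 and 5 are new.

## 2 The opponent-modeling problem

### 2.1 Observable states and ambiguity

Fixing the player's allocation leaves a *slice* $h$, a function of the opponent's action $\mathbf y\in\mathcal Y$. Let $\rho_\ell:\mathcal Y\to\mathcal Z_\ell$, $1\le\ell\le L$, be Borel maps between standard Borel spaces. Write $\mathfrak B(\mathcal Y)$ for the bounded Borel functions and $\Delta(\mathcal Y)$ for the probability laws. For a finite signed measure $\gamma$ with total variation norm $\|\gamma\|$, put

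$$R\gamma:=((\rho_\ell)_\#\gamma)_\ell,\qquad \|R\gamma\|:=\sum_\ell\|(\rho_\ell)_\#\gamma\|.$$

The *state* of a law $\mu$ is $R\mu$. Let $\mathcal A$ be the space of sums $\sum_\ell\phi_\ell\circ\rho_\ell$ with bounded Borel $\phi_\ell$. No closure is taken. The *ambiguity* and the *stable ambiguity* of $h\in\mathfrak B(\mathcal Y)$ are

$$\mathrm{Amb}(h):=\sup_{R\mu=R\nu}\Big|\int h\,d(\mu-\nu)\Big|,\qquad
\mathrm{Amb}^+(h):=\inf_{\delta>0}\ \sup_{\|R(\mu-\nu)\|\le\delta}\Big|\int h\,d(\mu-\nu)\Big|,$$

where $\mu,\nu\in\Delta(\mathcal Y)$. The state is *exact* for $h$ if $\mathrm{Amb}(h)=0$.

Subtracting an element of $\mathcal A$ from $h$ gives

$$\mathrm{Amb}(h)\le\mathrm{Amb}^+(h)\le2\operatorname{dist}_\infty(h,\mathcal A).\tag{1}$$

If $R\gamma=0$, then $\gamma$ has total mass zero, and normalizing its Jordan parts gives

$$\Big|\int h\,d\gamma\Big|\le\tfrac12\mathrm{Amb}(h)\,\|\gamma\|.\tag{2}$$

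**Theorem 0 (Zhang et al., 2026, Theorem 1).** *If $\mathcal Y,\mathcal Z_\ell$ are compact metric and $\rho_\ell,h$ are continuous, then $\mathrm{Amb}(h)$ is twice the uniform distance from $h$ to the sums $\sum_\ell\phi_\ell\circ\rho_\ell$ with continuous $\phi_\ell$.*

Under these hypotheses both inequalities in (1) are therefore equalities.

### 2.2 Block states and tame payoffs

In Blotto, $\mathcal Y=\mathcal Y_K(B):=\{\mathbf y\in\mathbb R_+^K:\sum_ky_k=B\}$ with $K\ge2$ and $B>0$. A *block state* has observables $\rho_A(\mathbf y)=\mathbf y_A$, where $A$ ranges over a nonempty family $\mathcal F$ of subsets of $[K]$. The $r$-order state uses all blocks of size at most $r$. An inequality budget is covered by adding one unobserved slack battlefield.

Let $\lambda$ be the uniform law on the simplex. Write $\mathrm{Amb}^{\rm ac}(h)$ for the ambiguity restricted to laws $\mu,\nu\ll\lambda$.

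A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Definition 1 (Tame slice).** *A function on a semialgebraic set is* tame *if it is a uniform limit of bounded semialgebraic functions.*

On the simplex, tame slices form an algebra. It contains all continuous functions and every function of the win/tie/loss vector $(\operatorname{sign}(x_k-y_k))_k$. For real-valued observables, $\mathcal A^{\rm step}\subset\mathcal A$ denotes the sums whose summands are finite linear combinations of indicators of intervals, single points included.

## 3 Exact opponent-state reductions without continuity

### 3.1 Block-state exactness

**Theorem 1 (Ambiguity identity for discontinuous payoffs).** *Consider a block state on $\mathcal Y_K(B)$. There is a constant $C=C(K,\mathcal F)$ such that the following hold for every bounded Borel slice $h$.*

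(a) *If the blocks are single battlefields and $h$ is tame, then*

$$\mathrm{Amb}(h)=2\operatorname{dist}_\infty(h,\mathcal A)=2\operatorname{dist}_\infty(h,\mathcal A^{\rm step}).$$

(b) *For every law $m$ there is $a\in\mathcal A$ with $|h-a|\le\frac12\mathrm{Amb}(h)$ $m$-almost everywhere. Moreover,*

$$\mathrm{Amb}(h)=2\max_{m\in\Delta(\mathcal Y)}\inf_{a\in\mathcal A}\|h-a\|_{L^\infty(m)},\qquad
\mathrm{Amb}^{\rm ac}(h)=2\min_{a\in\mathcal A}\|h-a\|_{L^\infty(\lambda)}.$$

(c) *We have*

$$\mathrm{Amb}(h)\le2\operatorname{dist}_\infty(h,\mathcal A)\le C\,\mathrm{Amb}(h).$$

*The state is exact for $h$ iff it is exact for $h$ on finitely supported laws, iff $h\in\mathcal A$. In that case the summands can be chosen continuous whenever $h$ is continuous.*

The proof is in Section 4.2. Part (a) contains the first-order Blotto case of Theorem 0. Part (c) strengthens the exactness criterion even for continuous slices, since it replaces approximability by an actual representation.

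### 3.2 General observables

The following identities concern the stable ambiguity and do not use the simplex.

**Theorem 2 (Stable identity for Borel slices).** *For arbitrary Borel observables and $h\in\mathfrak B(\mathcal Y)$,*

$$\mathrm{Amb}^+(h)=2\max_{m\in\Delta(\mathcal Y)}\inf_{a\in\mathcal A}\|h-a\|_{L^\infty(m)}.$$

*Proof sketch.* Penalize the mismatch of the marginals and apply Hahn–Banach in $L^1(m)$. The full proof is in Appendix A. □

**Theorem 3 (Stable identity for tame slices).** *Let $\mathcal Y$ be a nonempty bounded semialgebraic set, and let the $\rho_\ell$ be bounded, real-valued and semialgebraic. For every tame $h$,*

$$\mathrm{Amb}^+(h)=2\operatorname{dist}_\infty(h,\mathcal A)=2\operatorname{dist}_\infty(h,\mathcal A^{\rm step}).$$

*Proof sketch.* Apply Theorem 0 on a compactification that records the side from which each threshold is approached. Replace each point of the compactification by a random point on a curve that approaches it. If the iterated logarithm of the scale is uniform on a long interval, each coordinate's law is almost independent of the curve, so the marginals almost agree in total variation. The full proof is in Appendix B. □

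### 3.3 Typed exact states

Suppose the opponent has finitely many types $s$, with posterior weights $w_s>0$ and unrestricted laws on their own budget simplices. The typed state records the weights and each type's block marginals. Let $h_{\mathbf x,s}$ be the bounded Borel slice at allocation $\mathbf x$ and type $s$, and let $\mathcal A_s$ be that type's space of sums. The typed state is *payoff-exact* if it determines the expected payoff of every $\mathbf x$.

**Corollary 1 (Typed characterization).** *A typed block state is payoff-exact iff $h_{\mathbf x,s}\in\mathcal A_s$ for all $\mathbf x,s$. For first-order states and tame slices, the worst same-state gap at $\mathbf x$ equals $2\sum_sw_s\operatorname{dist}_\infty(h_{\mathbf x,s},\mathcal A_s)$.*

*Proof.* Pairs of laws can be chosen and ordered separately for each type, so the worst gap is $\sum_sw_s\mathrm{Amb}(h_{\mathbf x,s})$. Apply Theorem 1(a) and (c). □

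## 4 Battlefield marginals

### 4.1 Decomposition and repair

A *kernel operator* has the form $(Qf)(u)=\int f\,d\kappa_u$, where $\kappa$ is a difference of two Borel kernels of uniformly bounded mass.

**Theorem 4 (Linear decomposition on the simplex).** *For every block state on $\mathcal Y=\mathcal Y_K(B)$ there are kernel operators $\Pi_A$ on $\mathfrak B(\mathcal Y)$, $A\in\mathcal F$, with two properties.*

(i) *For every $f$, the function $\Pi_Af$ is a bounded Borel function of $\mathbf y_A$.*

(ii) *If $f\in\mathfrak B(\mathcal Y)$ equals $\sum_A\psi_A(\mathbf y_A)$ for some functions $\psi_A$, possibly unbounded and nonmeasurable, then $f=\sum_A\Pi_Af$.*

*Proof sketch.* In the interior, decompose $f$ on the cosets of a fine lattice and average. Then approach the faces in order of increasing codimension. Near each face, finite differences reduce the problem to a product of two smaller simplices. The full proof is in Appendix C. □

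Put $P:=\sum_A\Pi_A$ and $C_0:=\sum_A\|\Pi_A\|$. By rescaling, $C_0$ can be taken independent of $B$.

**Corollary 2 (Marginal repair).** *Every finite signed measure $\gamma$ on the simplex can be written as $\gamma_0+\gamma'$ with $R\gamma_0=0$ and $\|\gamma'\|\le C_0\|R\gamma\|$. Consequently, for every $h\in\mathfrak B(\mathcal Y)$,*

$$\Big|\int h\,d\gamma\Big|\le\tfrac12\mathrm{Amb}(h)\|\gamma\|+2C_0\|h\|_\infty\|R\gamma\|,\tag{3}$$

*and $\mathrm{Amb}^+(h)=\mathrm{Amb}(h)$.*

*Proof.* Since $P$ is a kernel operator, $\int f\,d\gamma':=\int Pf\,d\gamma$ defines a signed measure. By (i), $|\int Pf\,d\gamma|\le C_0\|f\|_\infty\|R\gamma\|$. By (ii), $P$ fixes $\mathcal A$, so $R\gamma'=R\gamma$. For (3), apply (2) to $\gamma_0=\gamma-\gamma'$ and use $\mathrm{Amb}(h)\le2\|h\|_\infty$. Taking $\gamma=\mu-\nu$ in (3) gives the last claim. □

### 4.2 The identity on the simplex

*Proof of Theorem 1.* (a) Combine Theorem 3 and Corollary 2.

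(b) Lemma 1 of Appendix A, applied to (3), gives the approximant for each $m$. The formula for $\mathrm{Amb}(h)$ follows from Theorem 2 and Corollary 2.

For the last formula, let $J_\varepsilon\gamma$ be the image of $\gamma\otimes\lambda$ under $(\mathbf y,\mathbf z)\mapsto(1-\varepsilon)\mathbf y+\varepsilon\mathbf z$. The operator $J_\varepsilon$ does not increase total variation, and its values are absolutely continuous. It preserves the condition $R\gamma=0$ because the observables are linear. For $\gamma\ll\lambda$ we have $\|J_\varepsilon\gamma-\gamma\|\to0$ as $\varepsilon\downarrow0$, by $L^1$-continuity of translations and dilations.

With $\gamma=\gamma_0+\gamma'$ as in Corollary 2,

$$\Big|\int h\,dJ_\varepsilon\gamma\Big|\le\tfrac12\mathrm{Amb}^{\rm ac}(h)\|\gamma_0\|+\|h\|_\infty\|\gamma'\|.$$

Letting $\varepsilon\downarrow0$ gives (3) with $\mathrm{Amb}^{\rm ac}$ in place of $\mathrm{Amb}$, for all $\gamma\ll\lambda$. Lemma 1 yields $a\in\mathcal A$ with $2\|h-a\|_{L^\infty(\lambda)}\le\mathrm{Amb}^{\rm ac}(h)$. The reverse inequality holds for every $a$, as in (1).

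(c) For fixed $\mathbf y$, the functional $f\mapsto f(\mathbf y)-Pf(\mathbf y)$ is a signed measure of norm at most $1+C_0$ that annihilates $\mathcal A$. By (2),

$$2\|h-Ph\|_\infty\le(1+C_0)\,\mathrm{Amb}(h).$$

As $Ph\in\mathcal A$, this and (1) give the two-sided bound with $C=1+C_0$.

If $h\in\mathcal A$, the state is exact. If the state is exact on finitely supported laws, then $h$ annihilates every finitely supported $\gamma$ with $R\gamma=0$. By Lemma 4 of Appendix C, $h$ is then a sum of arbitrary block functions. Theorem 4(ii) gives $h=Ph\in\mathcal A$.

Finally, $R$ is the adjoint of the summation map $\bigoplus_AC(\rho_A(\mathcal Y))\to C(\mathcal Y)$. By Corollary 2, $R$ is bounded below modulo its kernel, so its range is closed. By Banach's closed range theorem, the sums of continuous block functions form a closed subspace. Theorem 0 places every continuous $h$ with $\mathrm{Amb}(h)=0$ in this subspace. □

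### 4.3 The majority payoff

**Proposition 1 (Ambiguity in Example 1).** *The slice of Example 1 has first-order ambiguity $1/2$. The smallest worst-case error of a value computed from the marginals is $1/4$.*

*Proof.* Let $W(\mathbf y)$ be the number of wins. Since $\sum_kx_k>3$, we have $W\in\{1,2,3\}$. The additive function $a=W/2-1/4$ satisfies $|h-a|=1/4$. Hence $\mathrm{Amb}(h)\le1/2$, and reporting $\int a\,d\mu$ errs by at most $1/4$.

For the lower bound, let $\mathbf p=(\frac12,\frac32,1)$ and let $\zeta_N$ be the small random scale of Lemma 2 in Appendix B. Let $\mu_N$ be the law of $\mathbf p+\zeta_N\mathbf v$, with $\mathbf v$ independent and uniform on $\{(1,-2,1),(-1,2,-1)\}$. Define $\nu_N$ likewise from $\{(1,1,-2),(-1,-1,2)\}$. For large $N$, the expected payoffs are $1$ and $1/2$.

By Lemma 2, the $k$th marginals of both laws are within $o(1)$, in total variation, of the law of $p_k\pm\zeta_N$ with a fair sign. Thus $\mathrm{Amb}^+(h)\ge1/2$, and Corollary 2 gives $\mathrm{Amb}(h)\ge1/2$. A rule reports the same value for two laws with the same state, so its worst-case error is at least $\mathrm{Amb}(h)/2$. □

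## 5 Limits of the identity

### 5.1 Arbitrary Borel payoffs

Theorem 1(a) cannot be extended to all Borel slices. Equivalently, the maximum and the infimum in Theorem 1(b) cannot be interchanged.

**Theorem 5 (A Borel gap).** *For the first-order state and every $K\ge3$, there is a Borel slice $h:\mathcal Y_K(1)\to\{-1,0,1\}$ with $2\operatorname{dist}_\infty(h,\mathcal A)=2$ and $\mathrm{Amb}(h)\le3/2$. For $K=3$, it satisfies $\mathrm{Amb}(h)\le1$.*

*Proof sketch.* The orientation of the dyadic triangle containing $\mathbf y$ is additive at every scale. Let $h$ be its limit where the limit exists, and zero elsewhere. Fatou's lemma bounds the ambiguity, while Baire's theorem shows that no Borel additive function separates the two orientations by a positive margin. The full proof is in Appendix D. □

### 5.2 Other action spaces

Unlike Theorem 0, Theorem 1 depends on the geometry of $\mathcal Y$.

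**Proposition 2 (Failure on another triangle).** *Let $\mathcal Y=\{(s,t):0\le t/2\le s\le t\le1\}$, with observables $s$ and $t$. There are a tame $h$ and a law $m$ such that $\mathrm{Amb}(h)=0$ and $\|h-a\|_{L^\infty(m)}\ge1/2$ for all $a\in\mathcal A$.*

*Proof.* Let $h=\log_2(t/s)$, where $t/s:=1$ at the origin. This is a continuous function of a semialgebraic function with values in $[1,2]$, so it is tame. The functions $\log_2\max(t,\varepsilon)-\log_2\max(s,\varepsilon)$ lie in $\mathcal A$, take values in $[0,1]$, and converge pointwise to $h$ as $\varepsilon\downarrow0$. Hence $\mathrm{Amb}(h)=0$.

Let $m$ charge every point $(t,t)$ and $(t/2,t)$ with $t=2^{-n}$. If $|h-\phi_1(s)-\phi_2(t)|\le d$ at these points, then $\phi_1(2^{-n-1})-\phi_1(2^{-n})\ge1-2d$ for all $n$. Boundedness of $\phi_1$ forces $d\ge1/2$. □

**Conclusion.** On the Blotto simplex, a block state determines the value of a bounded Borel slice exactly when the slice is block-additive. Otherwise the ambiguity is twice the best additive error under a worst-case law. For battlefield marginals and tame payoffs, this error is the uniform distance to the additive functions.

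**Limitations.** For blocks of size at least two, we do not know whether the uniform-norm identity holds exactly for all tame slices. In that case we prove parts (b) and (c) of Theorem 1 only. We have not estimated how $C$ grows with $K$. Unbounded payoffs and argmax-exactness are not treated.

## A Duality for Borel slices

**Lemma 1 (Penalized duality).** *Let $h\in\mathfrak B(\mathcal Y)$, $m\in\Delta(\mathcal Y)$ and $d,N\ge0$. Suppose that*

$$\Big|\int h\,d\gamma\Big|\le d\|\gamma\|+N\|R\gamma\|\tag{4}$$

*for all finite signed $\gamma\ll m$. Then some $a\in\mathcal A$ satisfies $|h-a|\le d$ $m$-almost everywhere.*

*Proof.* Identify absolutely continuous measures with their densities. The pairs $(\gamma,R\gamma)$ form a subspace of $L^1(m)\oplus\bigoplus_\ell L^1((\rho_\ell)_\#m)$. On it, the functional $\int h\,d\gamma$ is dominated by the seminorm

$$(\gamma,(\beta_\ell)_\ell)\mapsto d\|\gamma\|+N\sum_\ell\|\beta_\ell\|.$$

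Extend it by Hahn–Banach. By $L^1$–$L^\infty$ duality, the extension is represented by Borel functions $e$ and $\phi_\ell$ with $|e|\le d$ and $|\phi_\ell|\le N$. Thus $\int h\,d\gamma=\int(e+\sum_\ell\phi_\ell\circ\rho_\ell)\,d\gamma$ for all $\gamma\ll m$, and the integrands agree $m$-almost everywhere. □

*Full proof of Theorem 2.* Fix $d>\mathrm{Amb}^+(h)/2$. We claim that (4) holds for some $N$ and all $\gamma$.

Otherwise, for each integer $N\ge1$ there is $\gamma_N$ with $\|\gamma_N\|=1$ and $|\int h\,d\gamma_N|>d+N\|R\gamma_N\|$. Then $|\gamma_N(\mathcal Y)|\le\|R\gamma_N\|\le\|h\|_\infty/N$, so the masses of both Jordan parts tend to $1/2$. Their normalizations $\mu_N,\nu_N$ satisfy $\|\mu_N-\nu_N-2\gamma_N\|\to0$. This gives $\mathrm{Amb}^+(h)\ge2d$, a contradiction.

By Lemma 1, $2\inf_a\|h-a\|_{L^\infty(m)}\le\mathrm{Amb}^+(h)$ for every $m$.

Conversely, choose laws with $\|R(\mu_n-\nu_n)\|\to0$ and $|\int h\,d(\mu_n-\nu_n)|\to\mathrm{Amb}^+(h)$. Put $m=\sum_{n\ge1}2^{-n-1}(\mu_n+\nu_n)$. For each $a\in\mathcal A$ we have $\int a\,d(\mu_n-\nu_n)\to0$, and so $\mathrm{Amb}^+(h)\le2\|h-a\|_{L^\infty(m)}$. □

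## B Witnesses for tame slices

Let $\Bbbk\subset\mathbb R$ be a real closed field. A semialgebraic set is *defined over* $\Bbbk$ if it can be described by polynomials with coefficients in $\Bbbk$. We use the following standard facts [Bochnak et al., 1998].

- **(S1) Tarski–Seidenberg.** Sets defined over $\Bbbk$ are stable under first-order constructions, including closure. A finite subset of $\mathbb R$ defined over $\Bbbk$ lies in $\Bbbk$.
- **(S2) Stratification.** A set defined over $\Bbbk$ is a finite union of smooth submanifolds defined over $\Bbbk$.
- **(S3) Sard.** A coordinate function on such a submanifold has finitely many critical values.
- **(S4) Curve selection.** If $D$ is semialgebraic and $\mathbf y\in\overline D$, then some semialgebraic curve $\xi:(0,\delta)\to D$ tends to $\mathbf y$ at $0$.
- **(S5) Puiseux expansion.** A positive semialgebraic function $f$ on $(0,\delta)$ that tends to $0$ at $0$ is smooth for small $s$. It satisfies $f(s)\sim cs^q$ and $sf'(s)/f(s)\to q$ for some $c,q>0$.

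Let $U_N$ be uniform on $[N,2N]$ and put $\zeta_N:=\exp(-e^{U_N})$.

**Lemma 2 (An almost invariant scale).** *For $f$ as in (S5), $\|\operatorname{law}f(\zeta_N)-\operatorname{law}\zeta_N\|\to0$.*

*Proof.* Put $F(u)=\log(-\log f(\exp(-e^u)))$ for large $u$. By (S5), $F(u)-u\to\log q$ and $F'(u)\to1$. Hence $F(U_N)$ has density $(1+o(1))/N$, uniformly on an interval whose endpoints are $N+O(1)$ and $2N+O(1)$. Its total variation distance from $U_N$ therefore tends to zero. Apply $u\mapsto\exp(-e^u)$ to both variables. □

**Lemma 3 (Two opposite approaches).** *Let $D\subset\mathbb R^n$ be defined over $\Bbbk$, let $\mathbf y\in\overline D$, and let $I=\{k:y_k\notin\Bbbk\}$. There are signs $\tau_k\in\{\pm1\}$ and semialgebraic curves $\xi^+,\xi^-$ in $D$ tending to $\mathbf y$ such that*

$$\operatorname{sign}(\xi_k^\pm(s)-y_k)=\pm\tau_k\qquad\text{for all }s\text{ and all }k\in I.$$

*Proof.* If $I$ is empty, use (S4). Otherwise (S1) and (S2) give a smooth submanifold $W\subset\overline D$, defined over $\Bbbk$, that contains $\mathbf y$. By (S3) and (S1), all critical values of the coordinate functions on $W$ lie in $\Bbbk$. For each $k\in I$, the $k$th coordinate is therefore a nonzero functional on the tangent space of $W$ at $\mathbf y$.

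Choose a tangent vector $\mathbf v$ outside the kernels of these finitely many functionals, and put $\tau_k=\operatorname{sign}v_k$. Consider the open sets

$$O^\pm=\{\mathbf y':\operatorname{sign}(y'_k-y_k)=\pm\tau_k\text{ for }k\in I\}.$$

A smooth curve in $W$ through $\mathbf y$ with velocity $\mathbf v$ meets both sets arbitrarily near $\mathbf y$. Since $W\subset\overline D$ and $O^\pm$ is open, $\mathbf y\in\overline{D\cap O^\pm}$. Apply (S4) to $D\cap O^\pm$. □

*Full proof of Theorem 3.* By (1), it suffices to prove $\mathrm{Amb}^+(h)\ge2d$, where $d:=\operatorname{dist}_\infty(h,\mathcal A^{\rm step})$.

*Step 1 (Reduction).* Both sides are Lipschitz in $h$ for the uniform norm. Rounding a bounded semialgebraic function to a grid keeps it semialgebraic. We may thus assume that $h$ is semialgebraic with finitely many values. Passing to the graph of $(\rho_\ell)_\ell$, we may also assume $\mathcal Y\subset[-b,b]^n$ and $\rho_\ell(\mathbf y)=y_\ell$ for $\ell\le L$. Choose a countable real closed field $\Bbbk\subset\mathbb R$ over which all level sets of $h$ are defined.

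*Step 2 (Compactification).* Let $\iota(t)=(\operatorname{sign}(t-c))_{c\in\Bbbk}$. Let $Z$ be the closure of $\iota([-b,b])$ in the compact metrizable space $\{-1,0,1\}^{\Bbbk}$.

Each $z\in Z$ has a *position* $t(z)=\sup\{c:z_c=1\}$, which is continuous in $z$ and satisfies $t(\iota(s))=s$. If $t(z)\in\Bbbk$, then $z$ also has a *side* $\sigma(z):=z_{t(z)}$. Define

$$\widehat{\mathcal Y}:=\overline{\{(\iota(y_1),\dots,\iota(y_n),h(\mathbf y)):\mathbf y\in\mathcal Y\}}\subset Z^n\times\mathbb R.$$

Let $\hat h$ be the last coordinate, and take the first $L$ coordinates as observables.

Functions of finitely many entries $z_c$ are dense in $C(Z)$, and their compositions with $\iota$ are step functions. So $\hat h$ is at distance at least $d$ from the continuous sums. Fix $\varepsilon>0$. Theorem 0 gives laws $\hat\mu,\hat\nu$ on $\widehat{\mathcal Y}$ whose first $L$ marginals agree and which satisfy

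$$\int\hat h\,d(\hat\mu-\hat\nu)\ge2d-\varepsilon.$$

*Step 3 (Realizing one point).* Define a Borel kernel $\theta_N$ from $Z$ to $\mathbb R$ by

$$\theta_N(z):=\begin{cases}\operatorname{law}\big(t(z)+\sigma(z)\zeta_N\big),&t(z)\in\Bbbk,\\[2pt]
\frac12\operatorname{law}\big(t(z)+\zeta_N\big)+\frac12\operatorname{law}\big(t(z)-\zeta_N\big),&t(z)\notin\Bbbk.\end{cases}$$

Fix $p=(z_1,\dots,z_n,c)\in\widehat{\mathcal Y}$ and put $y_k=t(z_k)$. The set

$$D=\{\mathbf y'\in\mathcal Y:h(\mathbf y')=c,\ \operatorname{sign}(y_k'-y_k)=\sigma(z_k)\text{ whenever }y_k\in\Bbbk\}$$

is defined over $\Bbbk$. A sequence in $\mathcal Y$ whose images converge to $p$ tends to $\mathbf y$ and eventually lies in $D$. Hence $\mathbf y\in\overline D$.

Take the curves of Lemma 3 and, for large $N$, put $\kappa=\frac12\operatorname{law}\xi^+(\zeta_N)+\frac12\operatorname{law}\xi^-(\zeta_N)$. Each function $|\xi^\pm_k-y_k|$ is either identically zero or as in (S5). The signs of $\xi^\pm_k-y_k$ match those in the definition of $\theta_N(z_k)$. By Lemma 2, for all sufficiently large $N$, depending on $p$, the law $\kappa$ and its marginals $\kappa_\ell$ satisfy

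$$\kappa\{h=\hat h(p)\}=1,\qquad\sum_{\ell\le L}\|\kappa_\ell-\theta_N(z_\ell)\|\le\varepsilon.\tag{5}$$

*Step 4 (Measurable selection).* For each $N$, the pairs $(p,\kappa)$ satisfying (5) form a Borel subset of $\widehat{\mathcal Y}\times\Delta(\mathcal Y)$, because total variation is a countable supremum of Borel functions. Its projection $G_N\subset\widehat{\mathcal Y}$ is analytic. By the Jankov–von Neumann theorem, there is a universally measurable choice $p\mapsto\kappa^{N,p}$ on $G_N$ satisfying (5) [Kechris, 1995, Theorems 18.1 and 21.10]. Off $G_N$, let $\kappa^{N,p}$ be a fixed law.

Each $p$ lies in $G_N$ for all large $N$. By dominated convergence, $\hat\mu(G_N)\to1$ and $\hat\nu(G_N)\to1$.

*Step 5 (Conclusion).* Put $\mu_N=\int\kappa^{N,p}\,d\hat\mu(p)$ and $\nu_N=\int\kappa^{N,p}\,d\hat\nu(p)$. For $\ell\le L$, the mixtures of $\theta_N(z_\ell)$ under $\hat\mu$ and $\hat\nu$ coincide. Therefore (5) gives

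$$\|R(\mu_N-\nu_N)\|\le2\varepsilon+o(1),\qquad\int h\,d(\mu_N-\nu_N)\ge2d-\varepsilon-o(1).$$

Since $\varepsilon$ is arbitrary, $\mathrm{Amb}^+(h)\ge2d$. □

## C Linear decomposition on the simplex

Kernel operators are closed under sums and compositions. They include averaging, substitution of a Borel map, and multiplication by a bounded Borel function. They preserve joint Borel measurability in a parameter and commute with integration over it.

For a subspace $H$, call $f:U\to\mathbb R$ *$H$-invariant* if $f(\mathbf y)=f(\mathbf y')$ whenever $\mathbf y,\mathbf y'\in U$ and $\mathbf y-\mathbf y'\in H$. In this appendix, $f$ is *additive* on $U$ for $H_1,\dots,H_n$ if $f=\sum_jf_j$ with each $f_j$ being $H_j$-invariant. The $f_j$ need not be bounded or measurable. For $n=0$, only the zero function is additive.

### C.1 Two lemmas

**Lemma 4 (Cycle criterion).** *A function $f$ is additive on $U$ iff $\sum_{\mathbf y}\alpha(\mathbf y)f(\mathbf y)=0$ for every* cycle *$\alpha$, that is, every finitely supported $\alpha:U\to\mathbb R$ that sums to zero on each coset of each $H_j$.*

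*Proof.* Necessity is clear. Conversely, the condition says that for finitely supported $\alpha$, the sum $\sum\alpha f$ is a well-defined linear functional of the tuple of coset sums of $\alpha$. Extend it linearly to all finitely supported tuples. Define $f_j(\mathbf y)$ as its value at the unit mass on $\mathbf y+H_j$ in the $j$th component. Taking $\alpha$ to be the unit mass at $\mathbf y$ gives $f=\sum_jf_j$. □

**Lemma 5 (Interior decomposition).** *Let $\Gamma$ be a full-rank lattice in a Euclidean space, and let each of $H_1,\dots,H_n$ be spanned by vectors of $\Gamma$. Let $U$ be compact and $V\supset U$ open. There are kernel operators $Q_j:\mathfrak B(V)\to\mathfrak B(U)$ with $H_j$-invariant values such that $\sum_jQ_jf=f$ on $U$ for every additive $f\in\mathfrak B(V)$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial.

Write $U_\delta$ for the open $\delta$-neighborhood of $U$, and choose $\delta$ with $U_{3\delta}\subset V$. Choose half-open fundamental parallelepipeds $P_0$ for $\Gamma$ and $P_j\subset H_j$ for $\Gamma\cap H_j$. After scaling $\Gamma$, we may assume that all of them lie in the open ball of radius $\delta/n$ about the origin.

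Let $M_jf(\mathbf y)$ be the mean of $f(\mathbf y+\mathbf t)$ over $\mathbf t\in P_j$. On $U_\delta$,

$$f=M_1\cdots M_nf+\sum_{j=1}^nE_jf,\qquad E_j:=M_1\cdots M_{j-1}(\mathrm{Id}-M_j).\tag{6}$$

*The terms $E_jf$.* The function $E_jf$ is an average of functions $\mathbf y\mapsto f(\mathbf y+\mathbf s)-f(\mathbf y+\mathbf s+\mathbf t)$ with $\mathbf t\in H_j$. If $f$ is additive, each of these is additive on $U_\delta$ for the family without $H_j$. Let $Q_i^{(j)}$, $i\ne j$, be the operators given by induction for that family and the pair $U\subset U_\delta$. By Fubini's theorem, $E_jf=\sum_{i\ne j}Q_i^{(j)}E_jf$ on $U$.

*The first term.* Let $\Lambda$ be the finite set of $\mathbf g\in\Gamma$ for which $\mathbf g+P_0$ meets $U_\delta$. Put $W=\Lambda+P_0$, so that $U_\delta\subset W\subset V$. By linear algebra, there are linear maps $C_j$ on $\mathbb R^\Lambda$, with $H_j$-invariant values, whose sum fixes every additive function on $\Lambda$. Define kernel operators $G_j:\mathfrak B(V)\to\mathfrak B(W)$ by

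$$(G_jf)(\mathbf g+\mathbf p):=\big(C_j[f(\,\cdot+\mathbf p)|_\Lambda]\big)(\mathbf g),\qquad\mathbf g\in\Lambda,\ \mathbf p\in P_0.$$

If $f$ is additive, then $\sum_jG_jf=f$ on $W$.

For every $f$, the function $G_jf$ agrees at points of $W$ that differ by an element of $\Gamma\cap H_j$. On each coset of $H_j$, it is thus the restriction of a $(\Gamma\cap H_j)$-periodic function. Its means over any two translates of $P_j$ that lie in $W$ and in that coset are therefore equal. Averaging over the remaining shifts shows that $M_1\cdots M_nG_jf$ is $H_j$-invariant on $U$.

By (6), the operators $Q_i:=M_1\cdots M_nG_i+\sum_{j\ne i}Q_i^{(j)}E_j$ have the required properties. □

### C.2 From the interior to the faces

*Full proof of Theorem 4.* Rescale to $B=1$. For $T\subset[K]$, let $H_T$ be the space of zero-sum vectors supported on $T$. A function on $\mathcal Y$ depends only on $\mathbf y_A$ iff it is $H_T$-invariant for $T=[K]\setminus A$.

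Let $\pi_T:\mathcal Y\to\mathcal Y$ replace the coordinates in $T$ by their mean. It is a continuous function of $\mathbf y_A$. Hence a Borel $H_T$-invariant function $g=g\circ\pi_T$ is a Borel function of $\mathbf y_A$.

It thus suffices to prove the following claim. *For every family $\mathcal T$ of subsets of $[K]$, there are kernel operators with $H_T$-invariant values, one for each $T\in\mathcal T$, whose sum fixes every additive $f\in\mathfrak B(\mathcal Y)$.*

We use induction on $K\ge1$. The claim is trivial if $\mathcal T$ is empty or contains a set of size at most one, and this covers $K=1$. Assume now that neither holds.

*Step 1 (Regions).* Let $n=|\mathcal T|$. For $0\le j\le K-1$, put

$$\eta_j:=(n+K+1)^{j-K},\qquad Y_j:=\{\mathbf y\in\mathcal Y:\text{at most }j\text{ coordinates are less than }\eta_j\}.$$

We have $K\eta_j<1$ for every $j$, and in particular $Y_{K-1}=\mathcal Y$.

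Call an operator on $\mathfrak B(\mathcal Y)$ a *correction* if it equals $\mathrm{Id}-\sum_TQ_T$, where each $Q_T$ is a kernel operator with $H_T$-invariant values. Corrections preserve additivity and are closed under composition. We construct corrections $D_j$ such that $D_jf=0$ on $Y_j$ for all additive $f\in\mathfrak B(\mathcal Y)$. The case $j=K-1$ is the claim.

We use one extension rule. Let $U\subset\mathcal Y$ be Borel with $\pi_T(U)\subset U$, and let $g\in\mathfrak B(U)$ be $H_T$-invariant. Put

$$\bar g(\mathbf y):=\begin{cases}g(\pi_T\mathbf y),&\pi_T\mathbf y\in U,\\0,&\text{otherwise.}\end{cases}\tag{7}$$

Then $\bar g$ is an $H_T$-invariant extension of $g$ to $\mathcal Y$, and $g\mapsto\bar g$ is a kernel operator.

*Step 2 (Interior).* The set $Y_0$ is compact, lies in the relative interior of $\mathcal Y$, and is stable under every $\pi_T$. Apply Lemma 5 in the affine hull of $\mathcal Y$, with $U=Y_0$, with $V$ the relative interior, and with the lattice of integer zero-sum vectors. Extending the summands by (7) gives $D_0$.

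*Step 3 (Removing mixed sets near a face).* Let $1\le j\le K-1$, and let $f\in\mathfrak B(\mathcal Y)$ be additive and zero on $Y_{j-1}$. For $S\subset[K]$ of size $j$, write $y(S)=\sum_{k\in S}y_k$ and

$$U_S:=\{\mathbf y\in\mathcal Y:y(S)<j\eta_{j-1},\ y_k\ge\eta_j\text{ for }k\notin S\}.$$

Call $T\in\mathcal T$ *mixed* if it meets both $S$ and $S^c$. For each mixed $T$, choose $a\in T\cap S$ and $b\in T\setminus S$, and put $\mathbf v_T=\eta_{j-1}(\mathbf e_a-\mathbf e_b)\in H_T$. For a collection $\mathcal J$ of mixed sets, put $\mathbf v_{\mathcal J}=\sum_{T\in\mathcal J}\mathbf v_T$.

Let $\mathbf y\in U_S$ and $\mathcal J\ne\emptyset$. The coordinates of $\mathbf y+\mathbf v_{\mathcal J}$ outside $S$ are at least $\eta_j-n\eta_{j-1}\ge\eta_{j-1}$. Those in $S$ are nonnegative, and one of them is at least $\eta_{j-1}$. So $\mathbf y+\mathbf v_{\mathcal J}\in Y_{j-1}$, where $f$ vanishes. Summing over all $\mathcal J$, including the empty one, gives

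$$f(\mathbf y)=\sum_{\mathcal J}(-1)^{|\mathcal J|}f(\mathbf y+\mathbf v_{\mathcal J}),\qquad\mathbf y\in U_S.$$

Substitute $f=\sum_Tf_T$ on the right. The alternating sum cancels $f_T$ for each mixed $T$. It turns every other $f_T$ into an $H_T$-invariant function on $U_S$. Hence $f$ is additive on $U_S$ for the smaller family $\mathcal T'\cup\mathcal T''$, where

$$\mathcal T'=\{T\in\mathcal T:T\subset S\},\qquad\mathcal T''=\{T\in\mathcal T:T\subset S^c\}.$$

*Step 4 (A product of smaller simplices).* Let $w\in[0,j\eta_{j-1})$, and let $\mathbf p,\mathbf q$ range over the unit simplices on $S$ and $S^c$. Define a map $\Phi(w,\mathbf p,\mathbf q)=\mathbf y$ onto $U_S$ by

$$\mathbf y_S=w\mathbf p,\qquad\mathbf y_{S^c}=\eta_j\mathbf 1+\big(1-w-(K-j)\eta_j\big)\mathbf q.$$

The coefficient of $\mathbf q$ exceeds $1-K\eta_j>0$. Solving for $(w,\mathbf p,\mathbf q)$, with $\mathbf p$ taken to be the barycenter when $w=0$, gives a Borel right inverse of $\Phi$. Under this inverse, a move along $H_T$ with $T\subset S$ changes only $\mathbf p$, and changes it along $H_T$. The same holds for $T\subset S^c$ and $\mathbf q$.

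Put $F=f\circ\Phi$ and fix $w$. By Step 3, $F=F'+F''$, where $F'$ is $\mathcal T'$-additive in $\mathbf p$ for each $\mathbf q$, and $F''$ is $\mathcal T''$-additive in $\mathbf q$ for each $\mathbf p$.

The induction hypothesis on $K$ provides operators $\Pi'_T$ for $T\in\mathcal T'$, acting in $\mathbf p$, and $\Pi''_T$ for $T\in\mathcal T''$, acting in $\mathbf q$. Let $\Pi'$ and $\Pi''$ be their sums, and put $G=(\mathrm{Id}-\Pi'')F$.

Let $\alpha$ be a cycle for $\mathcal T'$. The function

$$\mathbf q\mapsto\sum_{\mathbf p}\alpha(\mathbf p)F(w,\mathbf p,\mathbf q)=\sum_{\mathbf p}\alpha(\mathbf p)F''(w,\mathbf p,\mathbf q)$$

is bounded Borel by its first expression and $\mathcal T''$-additive by its second. It is therefore fixed by $\Pi''$, which means that $\sum_{\mathbf p}\alpha(\mathbf p)G(w,\mathbf p,\mathbf q)=0$. By Lemma 4, $G$ is $\mathcal T'$-additive in $\mathbf p$, so $\Pi'G=G$. Consequently

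$$F=\sum_{T\in\mathcal T''}\Pi''_TF+\sum_{T\in\mathcal T'}\Pi'_T(\mathrm{Id}-\Pi'')F.$$

Compose each term with the right inverse of $\Phi$. This defines kernel operators $Q_{S,T}:\mathfrak B(\mathcal Y)\to\mathfrak B(U_S)$ for $T\in\mathcal T'\cup\mathcal T''$. They do not depend on $f$, they have $H_T$-invariant values on every input, and $\sum_TQ_{S,T}f=f$ on $U_S$ for $f$ as in Step 3.

*Step 5 (Assembly).* For $T\in\mathcal T'\cup\mathcal T''$, the map $\pi_T$ sends $U_S$ into itself and preserves $y(S)$. The extension $\bar Q_{S,T}f$ given by (7) therefore vanishes unless $y(S)<j\eta_{j-1}$. Consider the correction

$$D':=\mathrm{Id}-\sum_{|S|=j}\sum_T\bar Q_{S,T}.$$

Let $f$ be as in Step 3, and let $\mathbf y\in Y_j$.

If $y(S)<j\eta_{j-1}$ for some $S$ of size $j$, then all $j$ coordinates in $S$ are below $\eta_j$. So $S$ is exactly the set of coordinates below $\eta_j$. Thus $S$ is unique, $\mathbf y\in U_S$, and $D'f(\mathbf y)=0$.

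If there is no such $S$, then fewer than $j$ coordinates are below $\eta_{j-1}$. Thus $\mathbf y\in Y_{j-1}$ and $D'f(\mathbf y)=f(\mathbf y)=0$.

Hence $D_j:=D'D_{j-1}$ is the required correction. □

## D A Borel slice that violates the uniform identity

*Full proof of Theorem 5.* First let $K=3$.

*Step 1 (The slice).* Put $\psi(t)=2(t-\lfloor t\rfloor)-1$ for $t\notin\mathbb Z$, and $\psi=0$ on $\mathbb Z$. Define

$$s_n(\mathbf y):=\sum_{k=1}^3\psi(2^ny_k),$$

so that $s_n\in\mathcal A$. The numbers $2^ny_k$ have an integer sum. If none of them is an integer, their fractional parts sum to some $j\in\{1,2\}$, and $s_n=2j-3$. Otherwise $s_n=0$. Thus $s_n\in\{-1,0,1\}$. Let $h=\lim_ns_n$ where this limit exists, and $h=0$ elsewhere.

*Step 2 (Ambiguity).* At every point, $\limsup_n|h-s_n/2|\le1/2$. If $R\mu=R\nu$, Fatou's lemma for uniformly bounded functions gives

$$\Big|\int h\,d(\mu-\nu)\Big|\le\limsup_n\int|h-s_n/2|\,d(\mu+\nu)\le1.$$

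*Step 3 (An additive function is nearly constant somewhere).* Fix $a=\sum_k\phi_k(y_k)\in\mathcal A$ and $\varepsilon>0$. Each $\phi_k$ has a continuous restriction to some comeager set $G_k\subset(0,1)$ [Kechris, 1995, Theorem 8.38]. Remove the dyadic rationals from $G_k$, and put $G=G_1\times G_2\times G_3$.

Start with $O$ equal to the relative interior of the triangle. For $k=1,2,3$ in turn, choose a point of $G_k$ in the open set $\{y_k:\mathbf y\in O\}$. Choose an open interval $J_k$ about it such that $\phi_k$ oscillates by less than $\varepsilon$ on $J_k\cap G_k$. Replace $O$ by $O\cap\{y_k\in J_k\}$. The final $O$ is nonempty and relatively open, and $a$ oscillates by at most $3\varepsilon$ on $O\cap G$.

*Step 4 (Both orientations occur there).* Fix $j\in\{1,2\}$. For large $n$ there is $\mathbf i\in\mathbb Z^3$ with $\sum_ki_k=2^n-j$ such that

$$2^{-n}\big(\mathbf i+\{\mathbf u\in[0,1]^3:\textstyle\sum_ku_k=j\}\big)\subset O.$$

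Let $\Omega_j$ be the compact space of sequences $(\omega^l)_{l\ge1}$ of vectors in $\{0,1\}^3$ with exactly $j$ ones. Put

$$\mathbf y(\omega):=2^{-n}\Big(\mathbf i+\sum_{l\ge1}2^{-l}\omega^l\Big)\in O.$$

Each coordinate $y_k(\cdot)$ is continuous and maps every cylinder onto a nondegenerate interval. It therefore pulls nowhere dense sets back to nowhere dense sets. By Baire's theorem, $\mathbf y(\omega)\in G$ for some $\omega$.

This point has no dyadic coordinate. For each $r\ge0$, the fractional part of $2^{n+r}y_k$ is thus $\sum_{l\ge1}2^{-l}\omega_k^{r+l}$, and these three numbers sum to $j$. Hence $h(\mathbf y(\omega))=2j-3$.

So $h$ takes both values $\pm1$ on $O\cap G$, and $\|h-a\|_\infty\ge1-3\varepsilon/2$. As $a$ and $\varepsilon$ are arbitrary and $\|h\|_\infty=1$, we obtain $\operatorname{dist}_\infty(h,\mathcal A)=1$.

*Step 5 (More battlefields).* For $K>3$, place $h$ on the face $y_4=\dots=y_K=0$ and extend it by zero. Restricting approximants to this face shows that the distance is still $1$. Define $s_n$ from the first three coordinates. Since $|s_n|\le3$, we have $\limsup_n|h-s_n/4|\le3/4$ both on and off the face. The argument of Step 2 gives $\mathrm{Amb}(h)\le3/2$. □
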